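# What recorded donors disclose in multiple imputation using predictive mean matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple imputation allows a data holder to impute with confidential predictors and then leave them out of the released files. Under predictive mean matching (PMM), however, unrounded imputed values identify their donors, and a recently proposed Robins–Wang variance estimator requires these donor indices. We ask what the indices reveal about the withheld predictors. We study the default matching rule of `mice` in large samples, with $m$ imputations and a fixed donor pool size $k$. We assume one continuous incomplete variable with a linear mean and sub-Gaussian errors, bounded predictors of which at least two are continuous, and some regularity conditions. First, when the continuous predictors are withheld, we find the exact fraction of subjects whose conditional means can be recovered to arbitrary accuracy. With data missing completely at random and $m=k=5$, this fraction is zero up to a missingness rate of $1/23$, but is 93% of nonrespondents at a rate of 10%. Second, for sufficiently large fixed $m$, the nonrespondents' entire predictor vectors can be recovered to any prescribed mean squared error, up to one linear map. Third, if the continuous predictors are released, one imputation separates almost all nonrespondents by their withheld discrete predictors. The last two results include predictors unrelated to the imputed variable.

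## 1 Introduction

A long-standing argument for multiple imputation (MI) is that it separates the imputer from the analyst. The imputer can use variables that are too sensitive to publish, and the analyst benefits from them without seeing them (Meng, 1994; Rubin, 1996). This arrangement is also a source of uncongeniality, which motivates variance estimators such as that of Robins and Wang (2000), hereafter RW.

Predictive mean matching (PMM) replaces a missing value with the observed value of a donor who has a similar prediction (Little, 1988). It is the default for continuous variables in `mice` (van Buuren and Groothuis-Oudshoorn, 2011). Yu, D'Agostino McGowan and Williamson (2026), hereafter YDW, extended the RW calculation to PMM. Their procedure records the donor of each imputed value and follows each donor across imputations. The recorded indices contain no predictor values, so it may seem harmless to give them to an analyst. We ask whether the withheld predictors can be reconstructed from them.

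Earlier work on imputation and confidentiality addresses different questions. Reiter and Mitra (2009) and Drechsler and Reiter (2009) assessed identification risk in partially synthetic data, the latter with emphasis on the number of released files. Clifton et al. (2022) and Das et al. (2022) studied differential privacy for analyses of imputed data. Ganev et al. (2026) and Lautraite et al. (2026) attacked synthetic data formed by interpolating between neighbors, where the released records carry the coordinates under attack.

The closest results concern reconstruction from neighbor identities alone. Kornaropoulos, Papamanthou and Tamassia (2019) recovered one-dimensional values from the identifiers returned by nearest-neighbor queries, using many more queries than records. Terada and von Luxburg (2014) recovered point configurations from nearest-neighbor graphs of growing degree. In our setting the average degree is bounded. Moreover, matching uses a single index, and we seek to recover the other coordinates as well.

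We show that the random coefficient draw in PMM makes this possible. Under the conditions of Section 2.1, we obtain three results:

- a sharp threshold, and the exact recoverable fraction, for conditional means when the continuous predictors are withheld;
- approximate recovery of the nonrespondents' full predictor vectors, up to a linear map, for large fixed $m$;
- separation of nonrespondents by their discrete predictors from one file, when the continuous predictors are released.

All three use coefficients fitted to the same sample. The recoverable fraction in the first result becomes zero if the coefficient draw is omitted or normal imputation is used.

Section 2 describes the data and the released information, and Section 3 states the results. Section 4 summarizes the computation, and Section 5 evaluates the threshold numerically. Section 6 covers limitations. The proofs are in Appendix A.

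## 2 Imputed data and recorded donors

### 2.1 Data structure and notation

The data holder has $n$ independent and identically distributed records $(x_i,R_i,R_iA_i)$, where $R_i=1$ if $A_i$ is observed. Donors form the set $\mathcal O=\{i:R_i=1\}$, and recipients form $\mathcal M=\{i:R_i=0\}$. The predictor vector is
$$x=(1,W^\top,V^\top)^\top\in\mathbb R^D.$$
Here $W\in\mathbb R^d$ is continuous. The vector $V$ takes $L<\infty$ values and may be absent. We assume the following throughout.

**(C1)** The dimension satisfies $d\ge2$, and $E(xx^\top)$ is nonsingular. Given each value of $V$, the support of $W$ is a compact convex set with nonempty interior, on which $W$ has a continuous positive density.

**(C2)** On the support of $x$, $P(R=1\mid x)$ is continuous and strictly between zero and one.

**(C3)** Given $x$ and $R=1$, $A=x^\top\theta_0+\varepsilon$, where $\varepsilon$ has mean zero. Uniformly in $x$, $\varepsilon$ is sub-Gaussian and has a bounded density. At least one continuous predictor, say $W_1$, has a nonzero coefficient.

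The errors may be heteroscedastic, and nothing is assumed about the missing values. Write $S_i=x_i^\top\theta_0$ for the conditional mean and $f_r$ for the subdensity of $S$ on $\{R=r\}$. The odds of missingness given $S=s$ are $\rho(s)=f_0(s)/f_1(s)$.

### 2.2 Imputation using predictive mean matching

Let $\hat\theta$ be the least-squares estimate among donors, with residual sum of squares RSS. Independently for $p=1,\ldots,m$, draw
$$(\sigma^{(p)})^2\sim\frac{\mathrm{RSS}}{\chi^2_{|\mathcal O|-D}},\qquad
\theta^{(p)}\sim N\Big\{\hat\theta,\ (\sigma^{(p)})^2\Big(\sum_{j\in\mathcal O}x_jx_j^\top\Big)^{-1}\Big\}.$$
Set $a_i=x_i^\top\hat\theta$ for every record and $t_{ip}=x_i^\top\theta^{(p)}$ for every recipient. The donor $J_{ip}$ is chosen uniformly from the $k$ donors with $a_j$ nearest to $t_{ip}$. This is the rule considered by YDW, known as type 1 matching (Morris, White and Royston, 2014). Limits are taken as $n\to\infty$ with $m$ and $k$ fixed.

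Put $h=n^{-1/2}$ and $Z_p=(\theta^{(p)}-\hat\theta)/h$. The $Z_p$ converge jointly in distribution to independent $N(0,Q)$ vectors, with $Q$ positive definite. Then
$$t_{ip}=a_i+h\,x_i^\top Z_p.\tag{1}$$
The perturbation has order $n^{-1/2}$, whereas adjacent donor predictions are typically of order $n^{-1}$ apart. The selected donor's position is therefore a precise measurement of a random linear function of $x_i$. The difficulty for an intruder is that the donor positions and the $Z_p$ are unknown.

### 2.3 The donor graph

The *basic release* consists of the response indicators, the observed values of $A$, and the indices $J_{ip}$. Observed values are almost surely distinct, so unrounded completed files with missingness flags already determine this release.

The *donor graph* has the $n$ records as vertices and one edge between $i$ and $J_{ip}$ for each $i\in\mathcal M$ and each $p$. The YDW variance calculation uses these edges through
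$$\widehat\Omega_{\rm PMM}=\frac1n\sum_{j\in\mathcal O}\bar{\widetilde U}_j\bar{\widetilde U}_j^\top,$$
where $\bar{\widetilde U}_j$ is the total analysis score of donor $j$ and its recipients, averaged over imputations.

For a vector $b$ indexed by donors, write $b_{ip}=b_{J_{ip}}$ and $\bar b_i=m^{-1}\sum_pb_{ip}$. In particular, $\bar A_i$ is recipient $i$'s average imputed value.

## 3 Recovering withheld predictors from recorded donors

### 3.1 Recovery of conditional means

For estimates $\hat S_1,\ldots,\hat S_n$, define the proportion recovered to accuracy $\delta$ among recipients ($r=0$) or donors ($r=1$) by
$$H_r(\delta)=\frac{\#\{i:R_i=r,\ |\hat S_i-S_i|\le\delta\}}{\#\{i:R_i=r\}}.$$
Let $\omega(s)$ be the smallest solution in $[0,1]$ of
$$\omega=\Big\{1+\frac{m\rho(s)}{2k}\,(1-\omega^{m-1})\Big\}^{-(2k+1)},\tag{2}$$
with $\omega=1$ when $m=1$. Set
$$\zeta_0=E\{1-\omega(S)^m\mid R=0\},\qquad
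\zeta_1=E\{1-\omega(S)^{2k/(2k+1)}\mid R=1\}.$$

**Theorem 1.** *Assume (C1)–(C3), and let $r\in\{0,1\}$.*

*(a) Let $\hat S_i$ be the average of $A_j$ over the donors within graph distance $2\lceil\log^2n\rceil$ of $i$. For all $\delta,\epsilon>0$,*
$$P\{H_r(\delta)\ge\zeta_r-\epsilon\}\to1.$$

*(b) For every $\epsilon>0$ there is $\delta>0$ such that every sequence of estimators based on the basic release satisfies*
$$P\{H_r(\delta)\le\zeta_r+\epsilon\}\to1.$$
*This holds even if the estimators may use $V_1,\ldots,V_n$ and the population distribution.*

*(c) The fractions $\zeta_0$ and $\zeta_1$ are positive if and only if, with positive probability,*
$$m(m-1)\Big(1+\frac1{2k}\Big)\rho(S)>1.\tag{3}$$

By (1), a recipient's $m$ donors usually come from disjoint pools but have almost the same conditional mean. Each may serve other recipients, who lead to further donors. Above the threshold (3), this process supplies an unbounded number of observations with nearly the same mean.

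The factor $1+1/(2k)$ comes from unequal donor spacings. It also occurs in the variance of matching estimators (Abadie and Imbens, 2006).

### 3.2 Recovery of the full predictor vector

Equation (1) contains information beyond $S_i$. To extract it, let $\hat b$ minimize
$$\sum_{i\in\mathcal M}\sum_{p=1}^m\Big\{(b_{ip}-\bar A_i)^2+\frac n{\sqrt m}\,(b_{ip}-\bar b_i)^2\Big\}.\tag{4}$$
The minimizer is unique on donors used at least once. Form the $|\mathcal M|\times m$ matrix
$$\widehat\Xi_{ip}=\sqrt n\,(\hat b_{ip}-\bar{\hat b}_i).$$
Take its $D$ leading left singular vectors as the columns of a matrix, and let $\hat x_i^\top$ be the row for recipient $i$.

**Theorem 2.** *Assume (C1)–(C3). For every $\epsilon>0$ there is $m_0$, not depending on $n$, such that for each fixed $m\ge m_0$,*
$$\limsup_{n\to\infty}P\Big\{\min_{B\in\mathbb R^{D\times D}}\frac1{|\mathcal M|}\sum_{i\in\mathcal M}|x_i-B\hat x_i|^2>\epsilon\Big\}\le\epsilon.$$

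The procedure uses only the basic release and the number $D$. Some linear ambiguity is unavoidable, because an invertible affine recoding of the predictors leaves the distribution of the release unchanged. The same matrix $B$ serves all recipients.

Theorem 2 includes coordinates whose coefficients in $\theta_0$ are zero. These have no effect on the conditional mean, but their coefficients are still perturbed in (1).

### 3.3 Recovery of discrete predictors from one imputation

A public file may contain the continuous predictors and withhold only a categorical variable, such as a diagnosis or a region. In that case the threshold (3) offers no protection.

**Theorem 3.** *Assume (C1)–(C3) and $m=1$. Suppose that $W_1,\ldots,W_n$ are added to the basic release and that $L$ is known. One can compute a partition of $\mathcal M$ into at most $L^2$ groups such that, after removing $o_p(n)$ recipients, $(V_i,V_{J_{i1}})$ is constant within each group.*

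A *slab* is the region between two parallel hyperplanes. The partition is obtained by covering as many points $(W_i,W_{J_{i1}})\in\mathbb R^{2d}$ as possible with $L^2$ slabs of half-width $n^{-0.7}$. Each recipient joins the first slab containing its point, and uncovered recipients are assigned arbitrarily. Only one label per group then remains unknown. Again, $V$ need not be associated with $A$.

### 3.4 Comparison with other releases

**Proposition 1.** *Assume (C1)–(C3), with $W$ withheld and $m$ fixed. Theorem 1(b) holds with $\zeta_0=\zeta_1=0$ in each of the following cases.*

*(i) PMM is run without the coefficient draw, so that $\theta^{(p)}=\hat\theta$.*

*(ii) Missing values are drawn from $N\{t_{ip},(\sigma^{(p)})^2\}$, and the observed and imputed values are released.*

*(iii) PMM is run as in Section 2.2, and observed and imputed values are then grouped into a fixed finite number of classes. Each donor is selected independently with probability $\pi>0$, and only edges at selected donors are released. The probability satisfies $\pi m(m-1)\{1+1/(2k)\}\rho(S)\le1$ almost surely.*

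Case (i) shows that the added randomness causes the disclosure in Theorem 1. Case (iii) retains the information needed to estimate the donor-reuse term for analyses of the grouped values. Summing over selected donors and dividing by $\pi$ gives a conditionally unbiased estimate of $\widehat\Omega_{\rm PMM}$. By independence of the selections, its conditional mean squared Frobenius error is
$$\frac{1-\pi}{\pi n^2}\sum_{j\in\mathcal O}|\bar{\widetilde U}_j|^4.$$
The other RW components involve the predictors directly, and the proposition does not cover their release.

## 4 Implementation

The estimators in Theorems 1 and 2 can be computed in polynomial time, as set out in Algorithm 1.

> **Algorithm 1: Reconstruction from PMM imputations**
>
> **Input:** $m$ completed versions of $A$, missingness flags, and the dimension $D$.
>
> **Output:** Estimated conditional means $\hat S_i$ and recipient coordinates $\hat x_i$.
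>
> **Step 1 (Link).** Read the donor indices, or obtain them by matching imputed to observed values.
>
> **Step 2 (Average).** Use breadth-first search to calculate the averages in Theorem 1(a).
>
> **Step 3 (Position).** Solve the sparse least-squares problem (4).
>
> **Step 4 (Factor).** Form $\widehat\Xi$ and calculate its $D$ leading left singular vectors.

## 5 Numerical values of the recoverable fraction

When data are missing completely at random, $\rho$ is constant and (2) is a single equation. Table 1 gives its solutions for $k=5$. These are limiting values, not simulation results.

| $m$ | Critical missingness rate | 1% missing | 5% missing | 10% missing | 20% missing |
|---|---|---|---|---|---|
| 3 | 13.2% | 0 / 0 | 0 / 0 | 0 / 0 | 0.79 / 0.38 |
| 5 | 4.35% | 0 / 0 | 0.31 / 0.06 | 0.93 / 0.38 | 1.00 / 0.69 |
| 10 | 1.00% | 0 / 0 | 1.00 / 0.40 | 1.00 / 0.65 | 1.00 / 0.89 |
| 20 | 0.24% | 0.99 / 0.18 | 1.00 / 0.63 | 1.00 / 0.87 | 1.00 / 0.98 |

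*Table 1: Recoverable fractions of recipients and donors, $\zeta_0/\zeta_1$, rounded to two decimals.*

At the `mice` defaults $m=k=5$, condition (3) is $22\rho>1$, or a missingness rate above $1/23$. In a validation design with 75% missingness, two imputations already exceed the threshold. In every supercritical cell, nonrespondents are more exposed than respondents.

## 6 Discussion

Under our conditions, removing predictors from PMM-imputed files does not keep them confidential. Donor indices should be treated as potentially disclosive, and so should unrounded imputations that identify donors. Two common practices increase the exposure: more imputations lower the threshold, and more auxiliary predictors enlarge the vector recovered in Theorem 2.

The results have several restrictions. They concern one incomplete variable and bounded predictors, and they do not give the sample size at which reconstruction becomes accurate. Theorem 2 gives no explicit $m_0$, and we have not shown that its error tends to zero at a fixed $m$ on a positive fraction of recipients. Theorem 1(b) and Proposition 1 rule out arbitrarily accurate recovery beyond the stated fractions. They are not differential privacy guarantees. A sharp threshold for the full predictor vector and an extension to chained PMM models remain open.

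## Appendix A. Disclosure derivations

### A.1 Preliminary bounds

Positive constants $c,C$ may change between lines.

**Densities.** Let $I^\circ$ be the support of $S$ with the endpoints of its $L$ conditional ranges removed. For $\theta$ near $\theta_0$, use coordinates $s=x^\top\theta$ and $y=(W_2,\ldots,W_d,V)$. Their subdensity $f_{r,\theta}(s,y)$ on $\{R=r\}$ is bounded and has bounded support.

For $s_0\in I^\circ$, the hyperplane $S=s_0$ meets the boundary of each convex support in a set that is null within the hyperplane. Hence
$$f_{r,\theta}(s,y)\to f_{r,\theta_0}(s_0,y)\quad\text{for almost every }y,\quad\text{as }(\theta,s)\to(\theta_0,s_0).\tag{5}$$
By dominated convergence, integrals over $y$ against continuous functions of $x$ converge uniformly on compact subsets of $I^\circ$. In particular, $f_0$ and $f_1$ are continuous and positive on $I^\circ$.

Call $z=(z_1,\ldots,z_m)$ *generic* if, for all $q\ne q'$, the $W$-parts of $z_q-z_{q'}$ and $\theta_0$ are linearly independent. Generic points form an open set of full measure. Thus $Z$ lies in a compact generic set $\mathcal Z$ with limiting probability arbitrarily close to one. Let
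$$\Theta_n=\{\vartheta=(\theta,z):|\theta-\theta_0|\le n^{-1/3},\ z\in\mathcal Z\}.$$
Write $P_\vartheta$ for the experiment in which matching uses the fixed coefficients $\theta$ and $\theta+hz_p$, with the same distribution of records. Uniformly on $\Theta_n$, a linear change of variables shows that, for all $p$ and $q\ne q'$,
$$\big(t_{ip},\ (t_{iq}-t_{iq'})/h\big)\ \text{has a bounded joint density.}\tag{6}$$

**Fitted coefficients.** Call a sequence *negligible* if it tends to zero faster than every power of $n$. Discretization of fitted coefficients is familiar in matching theory (Abadie and Imbens, 2016). Here we use a grid fine enough to leave every match unchanged.

**Lemma 1.** *Let $E_n$ be determined by the records and donor indices. If $\sup_{\Theta_n}P_\vartheta(E_n)$ is negligible for every $\mathcal Z$, then $P(E_n)\to0$.*

*Proof.* Generate $J_{ip}$ as the donor whose distance rank is an independent uniform variable on $\{1,\ldots,k\}$. Distance ranks are determined by the signs of $a_j-a_l$ and $2t_{ip}-a_j-a_l$ for $j\ne l$.

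Given the donors and draws, with $(\hat\theta,Z)\in\Theta_n$, each $t_{ip}$ has a bounded density. The probability that some $|2t_{ip}-a_j-a_l|$ is below $n^{-4}$ is therefore $O(n^{-1})$.

Given all predictors and response indicators, $a_j-a_l$ is linear in the observed responses. Its squared coefficients sum to
$$(x_j-x_l)^\top\Big(\sum_{u\in\mathcal O}x_ux_u^\top\Big)^{-1}(x_j-x_l)\ge c|x_j-x_l|^2/n.$$
One coefficient thus has magnitude at least $c|x_j-x_l|/n$, so $a_j-a_l$ has density at most $Cn/|x_j-x_l|$. Since $d\ge2$, $E|x_j-x_l|^{-1}<\infty$. The probability that some $|a_j-a_l|$ is below $n^{-4}$ also tends to zero.

Outside these events, replacing $(\hat\theta,Z)$ by the nearest point of an $n^{-5}$-net of $\Theta_n$ changes no index. The net has polynomial size, so a union bound finishes the proof. ∎

**Matching distances.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Section 5.1). For a class of finite VC dimension, they imply that with probability tending to one, every set $B$ in the class contains between $nP(B)/2-\log^2n$ and $2nP(B)+\log^2n$ observations.

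Let $\mathcal V_n$ be this event for all sets $\{x^\top\theta\in\text{an interval}\}$ and their intersections with $\{R=1\}$. It depends only on the $(x_i,R_i)$ and is invariant under relabeling. Put $\gamma=1/(2d)$.

**Lemma 2.** *On $\mathcal V_n$, the following hold for large $n$, uniformly on $\Theta_n$.*

*(i) An interval of length $u\ge h$ contains at most $Cnu$ of the $S_i$ and at most $Cnu$ of the $a_i$.*

*(ii) If donor $j$ is in the pool of a point $t$, and $t$ or $a_j$ lies in a given compact subset of $I^\circ$, then $|t-a_j|\le n^{-3/4}$.*

*(iii) Every edge $(i,j)$ satisfies $|S_i-S_j|\le n^{-\gamma}$.*

*(iv) $\sum_{i,p}(a_{ip}-t_{ip})^2=o(1)$.*

*Proof.* Part (i) follows from bounded densities. By (C2), an interval containing fewer than $k$ donor predictions has probability $O(\log^2n/n)$ under the law of $x^\top\theta$. It therefore contains $O(\log^2n)$ of the $a_i$. Applying the probability bound to the open interval between $t$ and $a_j$ proves (ii).

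Let $\Delta(t)$ be the distance from $t$ to its $k$th nearest donor prediction. This function is 1-Lipschitz. By convexity, a small ball of radius $u$ about any support point has probability at least $cu^d$. Hence $\max_i\Delta(a_i)\le C(\log^2n/n)^{1/d}$. Since $t_{ip}-a_i=O(h)$ and $a_i-S_i=O(n^{-1/3})$, (iii) follows.

Covering the range by intervals of length $u$ gives $\#\{i:\Delta(a_i)>u\}\le C\log^2n/u$. Integration yields
$$\sum_i\Delta(a_i)^2\le C\log^2n\,\max_i\Delta(a_i)=o(1).$$
At most $Cn\epsilon$ records have $S_i$ within $\epsilon$ of a removed endpoint. By the Lipschitz property, they contribute at most $o(1)+C\epsilon$ to (iv). The others contribute $O(n^{-1/2})$ by (ii). Let $\epsilon\downarrow0$. ∎

### A.2 The local limit of the donor graph

Branching-process limits are standard for graphs whose edges are long compared with the point spacing (Penrose, 1993). We identify the limit for PMM.

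Let $\Gamma_l$ denote a gamma variable with shape $l$ and scale one. Construct a tree $\mathcal T$ by drawing $(S,R)$ for the root and then generating children independently as follows.

- A root recipient has $m$ donor children. Every other recipient has $m-1$.
- A root donor has a Poisson number of recipient children with random mean $m\rho(S)\Gamma_{2k}/(2k)$.
- For every other donor, $\Gamma_{2k}$ is replaced by $\Gamma_{2k+1}$.

The $\ell$-neighborhood of a vertex consists of that vertex and all edges having an endpoint at distance less than $\ell$. Vertices are marked as donors or recipients.

**Lemma 3.** *For each $\ell$ and each finite rooted marked graph $G$, the proportion of records whose $\ell$-neighborhood is isomorphic to $G$ converges in probability to the corresponding probability for $\mathcal T$.*

**Convergence of the expectation.** Take any sequence $\vartheta_n\in\Theta_n$ and pass to a subsequence on which its $z$-part converges. Condition on a root record with $S=s\in I^\circ$.

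Explore from the root by opening a window of half-width $M/n$ around $a_j$ for a root donor, or around each prediction whose donor is sought. Opening a window reveals every donor in it and every recipient with a prediction in it. After finitely many steps, all windows are within $o(1)$ of $s$.

By (6), the probability that a recipient has two predictions in a bounded collection of given windows is $O(n^{-3/2})$. Also, given that one prediction lies in such a window, each difference between that recipient's predictions has density $O(\sqrt n)$. Thus, with probability tending to one, the other predictions of newly revealed recipients are more than $2M/n$ from each other and from all earlier or pending windows. A root recipient's predictions are likewise separated, for almost every value of its predictors.

Unrevealed records remain independent, conditioned only to avoid a set of probability $O(1/n)$. The Poisson limit for multinomial counts and (5) now apply successively to the windows. After rescaling by $n$, each window contains independent Poisson processes: one of donors with rate $f_1(s)$, and $m$ of predictions with rate $f_0(s)$ each. Different windows are independent in the limit. As $M\to\infty$, the chosen donor and all predictions choosing it are determined inside the window with probability tending to one.

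As in YDW, the donor of rank $l$ belongs to the pool of $t$ precisely when
$$\tfrac12(a_{(l-k)}+a_{(l)})<t<\tfrac12(a_{(l)}+a_{(l+k)}).$$
For a root donor, the rescaled length of this interval is $\Gamma_{2k}/\{2f_1(s)\}$. Each prediction in it chooses that donor with probability $1/k$, which gives the stated Poisson mean. For the donor chosen by a given prediction, Campbell's formula weights this distribution by the interval length. This changes $\Gamma_{2k}$ to $\Gamma_{2k+1}$. The expected proportions therefore converge uniformly on $\Theta_n$.

**Concentration.** Adding or removing one edge changes the number of neighborhoods isomorphic to $G$ by a bounded amount. Indeed, each affected root is joined to an endpoint by a path of length less than $\ell$, along which all degrees are bounded by the number of edges of $G$.

Delete all edges with $|a_{ip}-t_{ip}|>n^{-3/4}$. On $\mathcal V_n$ there are $o(n)$ of these, by Lemma 2(i)–(ii). Write $x_i=R_ix_i^1+(1-R_i)x_i^0$, with $R_i,x_i^1,x_i^0$ independent. Reveal first the pairs $(R_i,x_i^1)$, and then the $x_i^0$ together with their selection ranks.

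Changing a variable of the second kind changes at most $m$ matches. Changing one of the first kind also affects predictions within $n^{-3/4}$ of its old or new position. Their conditional expected number is $O(n^{1/4})$.

The Doob martingale for the count thus has increments $O(n^{1/4})$. Azuma's inequality bounds the probability of a deviation of $\epsilon n$ by $2\exp(-c\epsilon^2\sqrt n)$. Lemma 1, applied to the deviation event intersected with $\mathcal V_n$, completes the proof. ∎

### A.3 The recoverable fraction

**Proof of Theorem 1(c).** The right side of (2) is the generating function for the number of donor grandchildren of a non-root donor. Its mean is the left side of (3). By the Galton–Watson extinction theorem, $\omega(S)$ is the extinction probability, and $\omega(S)<1$ exactly when (3) holds.

A root recipient has a finite tree with probability $\omega^m$. A root donor has one with probability
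$$\{1+m\rho(1-\omega^{m-1})/(2k)\}^{-2k}=\omega^{2k/(2k+1)}.$$
Hence $\zeta_r=P(\mathcal T\text{ is infinite}\mid R=r)$. ∎

**Proof of Theorem 1(a).** Work under $P_\vartheta$. Condition on the predictors, response indicators and graph, with $\mathcal V_n$ holding. The donor errors remain independent, centered and sub-Gaussian. By Lemma 2(iii), $\hat S_i-S_i$ is an average of these errors plus $O(n^{-\gamma}\log^2n)$.

The probability that some average involving at least $\log^2n$ donors exceeds $\delta/2$ in magnitude is at most $2n\exp(-c\delta^2\log^2n)$. This is negligible.

If the average for $i$ involves fewer donors, no vertex lies at distance $2\lceil\log^2n\rceil$ from $i$. The average is then over its whole component, which has $O(n^{1-\gamma}\log^2n)$ vertices by Lemma 2.

Such components have independent errors. One with at least $l$ donors has an average error exceeding $\delta/2$ in magnitude with probability at most $C/(l\delta^2)$. Their squared sizes sum to $O(n^{2-\gamma}\log^2n)$. By Hoeffding's inequality, apart from a negligible event, at most $n\{C/(l\delta^2)+\epsilon\}$ records in components with at least $l$ donors have error above $\delta$. Lemma 1 transfers this statement to fitted coefficients.

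By Lemma 3, among records with $R=r$, the proportion whose component reaches depth $2l$ is at least $\zeta_r-o_p(1)$. Each such component has at least $l$ donors. Take $l$ large and $\epsilon$ small. ∎

**Small components.** The converse uses the following lemma.

**Lemma 4.** *Let $\mathcal G$ be a bipartite graph on donors and recipients, with recipient degrees at most $m$. Suppose that the joint law of the predictors, response indicators and $\mathcal G$ is invariant under relabeling. Let $Y$ be further released data. Suppose that its conditional law given these variables, restricted to a set $F$, is at most $e^{Kn}$ times a probability measure depending only on the response indicators.*

*For each $N$ and $\epsilon$, there is $\delta>0$ such that the following event has probability at most $e^{-n}$, for large $n$ and every estimator based on $(R,\mathcal G,Y)$: $\mathcal V_n$ holds, $Y\in F$, and at least $\epsilon n$ records in components of size at most $N$ satisfy $|\hat S_i-S_i|\le\delta$.*

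*Proof.* At the cost of a factor $e^{Kn}$, draw $Y$ from the dominating measure. Condition on $(R,\mathcal G,Y)$, which fixes the estimates.

There are finitely many isomorphism types of components of size at most $N$. Fix an identification of the components of each type. Their vertices then fall into at most $N'=N'(N,m)$ classes, each containing one corresponding vertex from every component of one type.

Permuting components of the same type preserves $\mathcal G$, the conditional law of the predictors, and $\mathcal V_n$. We may therefore regard the values $S_i$ within a class as uniformly permuted. On $\mathcal V_n$, at most $C\delta n$ values lie within $\delta$ of any given estimate. In a class of size $M$, the probability of at least $l=\lceil\epsilon n/N'\rceil$ successes is zero if $M<l$, and otherwise at most
$$\binom Ml\frac{(C\delta n)^l}{M(M-1)\cdots(M-l+1)}
=\frac{(C\delta n)^l}{l!}\le\Big(\frac{eC\delta N'}\epsilon\Big)^l.$$
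For small $\delta$, this is below $e^{-(K+1)n}/N'$. Sum over the classes. ∎

**Proof of Theorem 1(b).** Under $P_\vartheta$, take $Y$ to contain the observed responses and all $V_i$. Let $F=\{\sum_{j\in\mathcal O}|A_j|\le Cn\}$, with $C$ large enough that $P(Y\in F)\to1$.

The responses have conditional joint density at most $C^n$, and there are at most $L^n$ values of $(V_i)$. On $F$, Lemma 4 therefore applies with independent Laplace variables and a uniform discrete variable as the dominating law. The resulting $\delta$ does not depend on $\vartheta$ or on the estimator.

Lemma 1 transfers the conclusion to fitted coefficients. By Lemma 3, among records with $R=r$, the limiting proportion in components of size at most $N$ increases to $1-\zeta_r$ as $N\to\infty$. ∎

**Proof of Proposition 1.** For (i), take $\mathcal Z=\{0\}$. Genericity was not used in Lemmas 1 and 2 or in the concentration part of Lemma 3. Near a root, donors and recipients converge to two independent Poisson processes. Almost surely, their merged order has a run of $2k$ consecutive donors on each side of the root. No edge crosses the middle of such a run. The limiting component is therefore finite, and the proof of Theorem 1(b) applies.

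For (ii), use the empty graph and include all imputed values in $Y$. Replacing $\sigma^{(p)}$ by $\max(\sigma^{(p)},c)$, for small $c$, changes nothing with probability tending to one. The observed and imputed values then have conditional joint density at most $C^n$. Apply Lemma 4 on the event that their absolute values sum to at most $Cn$.

For (iii), use the subgraph of released edges. All remaining released information takes at most $C^n$ values, so Lemma 4 applies with a uniform dominating law. Attach the selection indicators to the donors in the proof of Lemma 3. The limit is $\mathcal T$ with donors independently retained, which multiplies the offspring mean by $\pi$. The root's component is almost surely finite under the stated condition. Conclude as for Theorem 1(b). ∎

### A.4 Recovery of the predictor vector

For vectors indexed by donors, define
$$\|u\|^2=\frac1{nm}\sum_{i,p}u_{ip}^2,\qquad
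\mathcal E(u,v)=\frac1m\sum_{i,p}(u_{ip}-\bar u_i)(v_{ip}-\bar v_i),$$
and write
$$\mathcal E(u)=\mathcal E(u,u)=\frac1{2m^2}\sum_{i,p,q}(u_{ip}-u_{iq})^2.$$
Let $\xi_{ip}=x_i^\top(Z_p-\bar Z)$ and $\widehat Q=m^{-1}\sum_p(Z_p-\bar Z)(Z_p-\bar Z)^\top$. Note that $\sum_p\xi_{ip}=0$.

The next lemma compares a graph energy with its continuum counterpart, in the spirit of García Trillos and Slepčev (2016). Because the average degree is bounded, the proof must allow a small set of poorly connected donors.

**Lemma 5.** *For every $\epsilon>0$ there are $C_\epsilon$ and $m_\epsilon$ such that, for fixed $m\ge m_\epsilon$ and large $n$, with probability at least $1-\epsilon$,*
$$|\mathcal E(a,u)|\le\epsilon\,\mathcal E(u)^{1/2}+C_\epsilon\|u\|\qquad\text{for all }u\in\mathbb R^{\mathcal O}.$$

*Proof.* The case $\mathcal E(u)=0$ is immediate, so assume $\mathcal E(u)=1$. We choose a set $I$, then a large constant $K$, then $m$, and finally let $n\to\infty$. Constants $c,C$ do not depend on $K,m,n$. Order symbols refer to fixed $m$.

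With probability arbitrarily close to one, $\mathcal V_n$ holds, $(\hat\theta,Z)\in\Theta_n$, and
$$m^{-1}\sum_p|Z_p|^4\le C,\qquad |\widehat Q-Q|\le K^{-1}.$$
We may also require that each of finitely many specified open balls contain at least $cm$ draws. Expectations in this proof condition on the response indicators, donor records and draws. Under this conditioning the recipients are independent and identically distributed.

**Removing the endpoints.** Choose a finite union $I$ of disjoint closed intervals in $I^\circ$. Choose a continuous function $0\le\chi\le1$, supported in the interior of $I$, with $P\{\chi(S)\ne1\}$ small. Put $\chi_i=\chi(S_i)$ and
$$\Lambda(u)=\frac hm\sum_{i,p}\chi_i\xi_{ip}u_{ip}.$$
By (1), Lemma 2(iv) and Cauchy–Schwarz,
$$|\mathcal E(a,u)-\Lambda(u)|\le o(1)+\Big\{\frac1{nm}\sum_{i,p}(1-\chi_i)^2\xi_{ip}^2\Big\}^{1/2}.$$
Fix $I$ and $\chi$ so that this is at most $\epsilon/2$. Later constants may depend on them.

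**Connections between neighboring donors.** For $s_0\in I$, choose $x^0$ interior to one of the convex supports, with conditional mean $s_0$. Choose $z^0$ such that $x^\top z^0=W_2-W_2^0$. Suppose that $Z_p$ is near zero and $Z_q$ is near $z^0$. With the other predictors near those of $x^0$, the map
$$(W_1,W_2)\mapsto\big(t_{ip},(t_{iq}-t_{ip})/h\big)$$
is close to a fixed invertible affine map taking $(W_1^0,W_2^0)$ to $(s_0,0)$. The density of this pair is therefore bounded below near $(s_0,0)$.

A finite cover of $I$ now gives $\delta>0$ with the following property. Divide $I$ into bins of length between $\delta h$ and $2\delta h$. For any two adjacent bins, at least $cm^2$ pairs $(t_{ip},t_{iq})$ have density at least $c/h$ on the square of their union.

For a set $T$ of donors, let $\psi_T(t)$ be the fraction of the pool of $t$ that lies in $T$. Define
$$\mu(T)=\frac1{\delta h}\int\psi_T(t)\,dt,\qquad
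\alpha_i(T)=\frac1m\sum_p\mathbf 1\{J_{ip}\in T\},$$
$$e(T)=\sum_i\alpha_i(T),\qquad e(T,T')=\sum_i\alpha_i(T)\alpha_i(T').$$
By Lemma 2(ii), the donors in one bin have total $\mu$-measure between $1-o(1)$ and $2+o(1)$. We claim that, with probability tending to one, simultaneously for all $T,T'$ within two adjacent bins,
$$e(T,T')\ge\sqrt n\{c\mu(T)\mu(T')-K^{-2}\},\qquad
e(T)\le\sqrt n\{C\mu(T)+K^{-2}\}.\tag{7}$$

The density bounds give these inequalities for the expectations, without the $K^{-2}$ terms. It remains to bound the deviations uniformly.

Two adjacent bins contain at most $C\sqrt n$ donors. If $J_{ip}=J_{iq}$ is one of them, then $|t_{ip}-t_{iq}|\le2n^{-3/4}$. Separating $p=q$ from $p\ne q$ and using (6) gives
$$\sum_{j\text{ in the two bins}}\ \sum_iE\alpha_i(\{j\})^2\le C\sqrt n/m+o(\sqrt n).\tag{8}$$
Use symmetrization, the identity $4ab=(a+b)^2-(a-b)^2$, and the Rademacher contraction inequality. With independent random signs $\tau_i$, the expected supremum deviation of either sum in (7) is at most
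$$CE\sup_T\Big|\sum_i\tau_i\alpha_i(T)\Big|
\le C\sum_j\Big\{\sum_iE\alpha_i(\{j\})^2\Big\}^{1/2}\le C\sqrt{n/m}.$$

We next use the Talagrand–Bousquet inequality (Boucheron, Lugosi and Massart, 2013, Chapter 12). For independent, identically distributed summands in $[0,1]$ with total variance at most $v$, the supremum deviation exceeds twice its mean plus $C(\sqrt{vt}+t)$ with probability at most $e^{-t}$. Here $v\le C\sqrt n$. Take $t=\log^2n$ and a union bound over the $O(\sqrt n)$ bins. This proves (7) for $m\ge CK^4$.

**Medians and outlying donors.** On the event (7), the following bounds hold for every $u$ with $\mathcal E(u)=1$. Let $g_\nu$ be a $\mu$-median of $u$ in bin $\nu$. Let $\mathcal E_\nu$ be the part of the pairwise sum for $\mathcal E(u)$ with both donors in that bin or its neighbors, so $\sum_\nu\mathcal E_\nu\le3$.

Call a donor in bin $\nu$ *outlying* if $|u_j-g_\nu|>Kh$, and let $\mathcal B$ be the set of outlying donors. For large $K$,
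$$\sum_\nu(g_{\nu+1}-g_\nu)^2\le Ch,\qquad
h\sum_\nu g_\nu^2\le C\|u\|^2,\qquad
e(\mathcal B)\le CnK^{-2}.\tag{9}$$
Differences of medians are taken only within an interval of $I$.

For the first bound, suppose that $g_\nu<g_{\nu+1}$. Apply (7) to $\{u\le g_\nu\}$ in bin $\nu$ and $\{u\ge g_{\nu+1}\}$ in bin $\nu+1$. Both sets have measure at least $1/3$, so $\mathcal E_\nu\ge c\sqrt n(g_{\nu+1}-g_\nu)^2$. The reverse case is symmetric.

For the second bound, the set $T=\{|u|\ge|g_\nu|\}$ in bin $\nu$ satisfies $e(T)\ge e(T,T)\ge c\sqrt n$. It therefore contributes at least $chg_\nu^2$ to $\|u\|^2$.

For the third, apply (7) within bin $\nu$ to $T=\{u>g_\nu+Kh\}$ and $T'=\{u\le g_\nu\}$. Since $\mathcal E_\nu\ge K^2h^2e(T,T')$, we obtain
$$\mu(T)\le CK^{-2}(1+\mathcal E_\nu/h).$$
Treat the lower tail in the same way, sum over bins, and use the upper bound in (7).

For donors in the bins, now write $u=g+v+w$. Here $g$ is the median of the donor's bin, $v=(u-g)\mathbf 1_{\mathcal B^c}$ and $w=(u-g)\mathbf 1_{\mathcal B}$. For large $n$, these are the only donors entering $\Lambda$.

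**The bounded remainder.** Let $d_j=m^{-1}\sum_{i,p}\chi_i\xi_{ip}\mathbf 1\{J_{ip}=j\}$. Since $|v_j|\le Kh$, we have $|\Lambda(v)|\le Kn^{-1}\sum_j|d_j|$.

Define $\varphi_p$ by $\varphi_p(t)\,dt=E\{\chi_ix_i\mathbf 1(t_{ip}\in dt)\}$ for a recipient $i$. Then
$$Ed_j=\frac{|\mathcal M|}m\sum_p\int\psi_{\{j\}}(t)\,\varphi_p(t)^\top(Z_p-\bar Z)\,dt.$$
By (5), the $\varphi_p$ converge uniformly to the same function. Because $\sum_p(Z_p-\bar Z)=0$ and $\sum_j\psi_{\{j\}}=1$, it follows that $\sum_j|Ed_j|=o(n)$.

The calculation for (8) gives $\sum_j\operatorname{Var}(d_j)\le Cn/m+o(n)$. Hence $E\sum_j|d_j|\le Cn/\sqrt m$. With probability at least $1-Cm^{-1/4}$, uniformly in $u$,
$$|\Lambda(v)|\le Km^{-1/4}.\tag{10}$$

**The outlying remainder.** Give mass $1/(nm^2)$ to each triple $(i,p,q)$ with $\chi_i>0$, and put $\nabla b=(b_{ip}-b_{iq})/h$. Then
$$\Lambda(w)=\frac12\int\chi_i(\xi_{ip}-\xi_{iq})\nabla w.$$
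The integrand vanishes unless one of the two donors is outlying. By (9), such triples have total mass at most $CK^{-2}$.

We have $\int(\nabla u)^2\le2$ and $|\nabla v|\le2K$. To bound $\nabla g$, let $\nu(i)$ be the bin containing $a_i$. Donor $J_{ip}$ lies within $C(1+|Z_p|)$ bins of $\nu(i)$, and each bin contains at most $C\sqrt n$ recipients. Cauchy–Schwarz and (9) give
$$\sum_{i:\chi_i>0}(g_{ip}-g_{\nu(i)})^2\le C(1+|Z_p|)^2.$$
Averaging over $p$ shows that $\int(\nabla g)^2\le C$.

Since $\nabla w=\nabla u-\nabla g-\nabla v$ is supported on triples of mass at most $CK^{-2}$, it follows that $\int(\nabla w)^2\le C$. Hölder's inequality, with the fourth-moment bound on the draws, gives
$$|\Lambda(w)|\le CK^{-1/2}.\tag{11}$$

**The median term.** Let $s_\nu$ be the common endpoint of bins $\nu$ and $\nu+1$. Because $\sum_p\xi_{ip}=0$,
$$\Lambda(g)=\sum_\nu(g_{\nu+1}-g_\nu)F_\nu,\qquad
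F_\nu=\frac hm\sum_{i,p}\chi_i\xi_{ip}\big[\mathbf 1\{a_{ip}\ge s_\nu\}-\mathbf 1\{a_i\ge s_\nu\}\big].$$
Only recipients with $|a_i-s_\nu|=O(h)$ contribute to $F_\nu$, so $\operatorname{Var}(F_\nu)=O(h)$. Replacing $a_{ip}$ by $t_{ip}$ changes its mean by $O(n^{-1/4})$.

Substitute $a_i=s_\nu+h\eta$ in the expectation. For the limiting value of $x_i$, the difference of indicators integrates over $\eta$ to $x_i^\top Z_p$. By (5), uniformly in $\nu$,
$$EF_\nu=\chi(s_\nu)f_0(s_\nu)\,E(x^\top\widehat Qx\mid S=s_\nu,R=0)+o(1).$$
With $Q$ in place of $\widehat Q$, the leading term is a fixed continuous function of $s_\nu$. Approximate it uniformly to within $1/K$ by a smooth function $\widetilde F$ supported in the interior of $I$. With probability tending to one,
$$h\sum_\nu\{F_\nu-\widetilde F(s_\nu)\}^2\le CK^{-2}.$$
Apply Cauchy–Schwarz to this difference and summation by parts to $\widetilde F$. By (9),
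$$|\Lambda(g)|\le C/K+C_Kh\sum_\nu|g_\nu|\le C/K+C_K\|u\|,\tag{12}$$
where $C_K$ does not depend on $m$. Combine (10)–(12), taking first $K$ and then $m$ large. ∎

**Proof of Theorem 2.** We first show that, with probability tending to one,
$$\frac1{nm}\sum_{i,p}(\bar A_i-a_{ip})^2\le C/m.\tag{13}$$
By Lemma 2(iii), $\bar A_i-a_{ip}=\bar\varepsilon_i+o(1)$ uniformly. Write $\sum_i\bar\varepsilon_i^2=\varepsilon^\top\Pi\varepsilon$, where $\Pi$ is positive semidefinite and has trace at most $n$. Its row sums are the donor degrees divided by $m$. On $\mathcal V_n$, Lemma 2 gives
$$\|\Pi\|_{\rm op}=O(n^{1-\gamma}),\qquad\|\Pi\|_F^2=O(n^{2-\gamma}).$$

Under $P_\vartheta$, condition on the predictors, response indicators and graph. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that $\varepsilon^\top\Pi\varepsilon$ exceeds its mean by $t$ by
$$2\exp\{-c\min(t^2/\|\Pi\|_F^2,\ t/\|\Pi\|_{\rm op})\}.$$
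Thus $\varepsilon^\top\Pi\varepsilon\le C\operatorname{tr}\Pi+n/m$ outside a negligible event, and Lemma 1 applies. By Lemma 3, all but $o_p(n)$ recipients have $m$ distinct donors. Hence $\operatorname{tr}\Pi\le n/m+o_p(n)$, which proves (13).

Put $u=\hat b-a$ and $\lambda=m^{-1/2}$. The normal equations for (4), evaluated in direction $u$, give
$$\|u\|^2+\lambda\mathcal E(u)=\frac1{nm}\sum_{i,p}(\bar A_i-a_{ip})u_{ip}-\lambda\mathcal E(a,u).$$
By (13) and Lemma 5, the right side is at most $\lambda(C+C_\epsilon)\|u\|+\lambda\epsilon\,\mathcal E(u)^{1/2}$. Completing squares yields
$$\mathcal E(u)\le\epsilon^2+\tfrac12(C+C_\epsilon)^2m^{-1/2}.\tag{14}$$

Let $X$ have rows $x_i^\top$, $i\in\mathcal M$, and let $G$ have columns $Z_p-\bar Z$. Then $GG^\top=m\widehat Q$. By (1) and Lemma 2(iv),
$$\|\widehat\Xi-XG\|_F^2\le nm\{2\mathcal E(u)+o(1)\}.$$
Let $P_\perp$ project onto the orthogonal complement of the $D$ leading left singular vectors of $\widehat\Xi$. Since $XG$ has rank at most $D$, optimality of the truncated singular value decomposition gives
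$$\|P_\perp XG\|_F\le\|P_\perp\widehat\Xi\|_F+\|\widehat\Xi-XG\|_F\le2\|\widehat\Xi-XG\|_F.$$
Consequently,
$$\min_B\frac1n\sum_{i\in\mathcal M}|x_i-B\hat x_i|^2=\frac1n\|P_\perp X\|_F^2\le\frac{8\mathcal E(u)+o(1)}{\lambda_{\min}(\widehat Q)}.$$
The matrix $Q$ is positive definite, and $|\mathcal M|/n$ has a positive limit. Taking $\epsilon$ small and then $m$ large in (14) proves the theorem. ∎

### A.5 Separation by discrete predictors

**Parallel hyperplanes.** Let $w_i=(W_i,W_{J_{i1}})$, and call $\tau=(V_i,V_{J_{i1}})$ the type of recipient $i$. Within type $\tau$, the difference $t_{i1}-a_{i1}$ is an affine function $\ell_\tau(w_i)$. All the $\ell_\tau$ have gradient $(\theta_W^{(1)},-\hat\theta_W)$.

Call a recipient *regular* if $|\ell_\tau(w_i)|\le n^{-3/4}$ for its own type. By Lemma 2, all but $o_p(n)$ recipients are regular. The optimal $L^2$ slabs therefore cover all but $o_p(n)$ points.

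With probability tending to one, the constant terms of the $\ell_\tau$ differ pairwise by more than $n^{-0.6}$. If two types differ in the recipient's value of $V$, the difference is conditionally normal given the donors and $\sigma^{(1)}$, with variance of order $1/n$. Otherwise it is a nonzero linear combination of $\hat\theta$. This combination is asymptotically normal with positive variance on the root-$n$ scale, because a bounded error density bounds the error variance below.

**Nondegeneracy within a hyperplane.** Obtain $w_i'\in\mathbb R^{2d-1}$ by deleting the donor's $W_1$ from $w_i$. Under $P_\vartheta$, condition on the response indicators, recipients and donor predictions. The chosen donor's remaining predictors then have the conditional distribution given its prediction and $R=1$.

By (5), the law of $w_i'$ converges to a compactly supported, absolutely continuous law. The martingale argument in Lemma 3 applies equally to $\sum_i\phi(w_i')$ for bounded continuous $\phi$. With Lemma 1, it shows that the empirical law of the $w_i'$ converges weakly in probability to the same limit.

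The limit gives zero mass to every hyperplane. By compactness, for each $\epsilon>0$ there is thus $\eta>0$ such that, with probability tending to one, no slab of width $\eta$ contains $\epsilon n$ of the $w_i'$.

**Proof of Theorem 3.** Write a chosen slab as $\{|\ell|\le n^{-0.7}\}$, where $\ell$ is affine with unit gradient. Suppose that it contains at least $\epsilon n$ regular points of type $\tau$. The coefficient of the donor's $W_1$ in $\ell_\tau$ is bounded away from zero, so
$$\ell(w)=\alpha\ell_\tau(w)+\ell'(w'),$$
with $\alpha$ bounded and $\ell'$ affine.

At these $\epsilon n$ points, $\ell'=O(n^{-0.7})$. The preceding paragraph forces the gradient of $\ell'$ to be $O(n^{-0.7})$ as well. Hence $\ell'=O(n^{-0.7})$ throughout the bounded support, and $|\alpha|$ is bounded away from zero. At a regular point of any other type, for large $n$,
$$|\ell|\ge|\alpha|(n^{-0.6}-n^{-3/4})-O(n^{-0.7})>n^{-0.7}.$$

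Each chosen slab therefore either contains regular points of only one type or contains fewer than $L^2\epsilon n$ regular points. Remove the irregular recipients, the uncovered recipients, and those assigned to slabs of the second kind. At most $L^4\epsilon n+o_p(n)$ recipients are removed, and $\epsilon$ is arbitrary. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Clifton, C., Hanson, E. J., Merrill, K. and Merrill, S. (2022). Differentially private k-nearest neighbor missing data imputation. *ACM Transactions on Privacy and Security* 25(3).

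Das, S., Drechsler, J., Merrill, K. and Merrill, S. (2022). Imputation under differential privacy. arXiv:2206.15063.

Drechsler, J. and Reiter, J. P. (2009). Disclosure risk and data utility for partially synthetic data: an empirical study using the German IAB Establishment Survey. *Journal of Official Statistics* 25, 589–603.

Ganev, G., Nazari, R., Davison, R., Dizche, A., Wu, X., Abbey, R., Silva, J. and De Cristofaro, E. (2026). SMOTE and mirrors: exposing privacy leakage from synthetic minority oversampling. *International Conference on Learning Representations*.

García Trillos, N. and Slepčev, D. (2016). Continuum limit of total variation on point clouds. *Archive for Rational Mechanics and Analysis* 220, 193–241.

Kornaropoulos, E. M., Papamanthou, C. and Tamassia, R. (2019). Data recovery on encrypted databases with k-nearest neighbor query leakage. *IEEE Symposium on Security and Privacy*.

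Lautraite, H., Allard, T., Charest, A.-S., Rajotte, J.-F. and Gambs, S. (2026). Neighborhood watch: privacy risks in seeded local combination synthetic data. arXiv:2608.27037.

Little, R. J. A. (1988). Missing-data adjustments in large surveys. *Journal of Business & Economic Statistics* 6, 287–296.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statistical Science* 9, 538–558.

Morris, T. P., White, I. R. and Royston, P. (2014). Tuning multiple imputation by predictive mean matching and local residual draws. *BMC Medical Research Methodology* 14, 75.

Penrose, M. D. (1993). On the spread-out limit for bond and continuum percolation. *Annals of Applied Probability* 3, 253–276.

Reiter, J. P. and Mitra, R. (2009). Estimating risks of identification disclosure in partially synthetic data. *Journal of Privacy and Confidentiality* 1, 99–110.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* 87, 113–124.

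Rubin, D. B. (1996). Multiple imputation after 18+ years. *Journal of the American Statistical Association* 91, 473–489.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18(82).

Terada, Y. and von Luxburg, U. (2014). Local ordinal embedding. *International Conference on Machine Learning*.

van Buuren, S. and Groothuis-Oudshoorn, K. (2011). mice: multivariate imputation by chained equations in R. *Journal of Statistical Software* 45(3).

Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
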